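\documentclass[11pt,reqno]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{argmin}

\title{Penalty methods under symmetric noise: the optimal dimension-free rate for hierarchical minimization with an error bound}
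\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a Lipschitz convex function over the minimizers, within a compact convex domain, of a penalty function. The penalty is the expectation of smooth convex random functions and satisfies a H\"olderian error bound of order $\rho\ge2$. Known dimension-free methods need about $\eps^{-2\rho}$ samples to reach accuracy $\eps$ in both the objective value and the distance to the feasible set. We prove that $O(\eps^{-q})$ samples suffice, with $q=6\rho(\rho-1)/(3\rho-2)$, if the gradient noise on the feasible set is symmetric with finite variance and each sample gradient can be evaluated at two points. Under quadratic growth this replaces $\eps^{-4}$ by $\eps^{-3}$. The method is a penalty scheme with a corrected gradient. The correction comes from a proximal iteration that is driven by resampled noise, except in its last step, which uses the real noise and twice the step size. We also prove that the exponent $q$ is optimal once the smoothness constant exceeds a fixed multiple of the growth constant. Even for additive isotropic Gaussian noise, a randomized method making $Q$ first-order queries in dimension $d\gtrsim\eps^{-1}\log Q$ needs $\Omega(\eps^{-q})$ samples.
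\end{abstract}

\section{Introduction}

This paper deals with the hierarchical, or simple bilevel, problem
\begin{equation}\label{eq:SBP}\tag{SBP}
\Phi_*=\min\{\Phi(x)\mid x\in C\},\qquad C=\cX\cap\argmin\Psi,\qquad \Psi(x)=\Ex[\psi(x)].
\end{equation}
The penalty function $\Psi$ is known only through independent copies of the random function $\psi$, called \emph{samples}. We work under the following hypotheses.

\begin{assumption}\label{ass:data}\leavevmode
\begin{itemize}
\item $\cX\subset\R^d$ is compact and convex, with diameter at most $D$.
\item $\Phi:\R^d\to\R$ is convex and $G$-Lipschitz, and its subgradients are available exactly.
\item Almost surely, $\psi:\R^d\to\R$ is convex with $L$-Lipschitz gradient. The function $\Psi$ is finite and $\nabla\Psi=\Ex\nabla\psi$.
\item $C\neq\emptyset$. We normalize $\min_{\R^d}\Psi=0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Error bound]\label{ass:EB}
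There are $\mu>0$ and $\rho\ge2$ such that $\mu\dist(x,C)^\rho\le\Psi(x)$ for all $x\in\cX$. Enlarging $L$ if necessary, we assume $L\ge\mu D^{\rho-2}$.
\end{assumption}

\begin{assumption}[Symmetric noise]\label{ass:noise}
For some $z_0\in C$, the vector $\xi=-\nabla\psi(z_0)$ has the same law as $-\xi$, and $\Ex|\xi|^2\le\sigma^2$.
\end{assumption}

The constants $D,G,L,\mu,\rho,\sigma$ are known, but the law of $\xi$ is not. Assumption~\ref{ass:noise} covers additive Gaussian gradient noise with any covariance, as well as least squares with symmetric residuals. The accuracy of a random point $X$ is measured by
\[
\Err(X)=\Ex\big[\dist(X,C)+G^{-1}|\Phi(X)-\Phi_*|\big].
\]

Following Attouch and Czarnecki \cite{AC}, one approaches \eqref{eq:SBP} through the subgradient flow of $\Phi+\beta(t)\Psi$, with a growing penalty parameter $\beta$. Luke, Schnebel, Staudigl, Peypouquet and Qu \cite{Luke} added a Brownian perturbation to this flow, and allowed a maximally monotone operator in place of $\partial\Phi$. They proved convergence for square integrable noise. They also proposed the discretized system as a method for problems whose lower level is given by a stochastic oracle, with variance reduction providing the decay of the noise. We determine how many samples such problems require in high dimension.

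The difficulty is that a penalty multiplies the noise by $\beta$. Take $\cX=[-1,1]^2$, $\Psi(x)=|x_2|^\rho$ on $\cX$ and $\Phi(x)=x_2+20\eps x_1$, with additive Gaussian noise in the first coordinate of the gradient. Minimize $\Phi$ plus $\beta$ times the average of $n$ samples. Feasibility up to $\eps$ forces $\beta\gtrsim\eps^{1-\rho}$. The minimizer then lies at the wrong end of the segment $C$ with constant probability, unless $\beta\sigma/\sqrt n\lesssim\eps$. So plain penalization costs $n\gtrsim\eps^{-2\rho}$ samples. Up to logarithms, this is also the best dimension-free bound that we know of in the literature, for any method.

We show that the correct exponent is smaller. Set
\begin{equation}\label{eq:N}
q=\frac{6\rho(\rho-1)}{3\rho-2}=2\rho-\frac{2\rho}{3\rho-2},\qquad
N_\eps=\frac{\sigma^2}{\mu^2D^{2\rho-2}}\Big(\frac D\eps\Big)^{q}.
\end{equation}
For $\rho=2$ we have $q=3$ and $N_\eps=\sigma^2D/(\mu^2\eps^3)$. Our main results are as follows.
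\begin{itemize}
\item Under Assumptions \ref{ass:data}--\ref{ass:noise}, a penalty scheme with a corrected gradient achieves $\Err(X)\le\eps$ with
\[
O\Big(N_\eps+\frac{LD^2}{\mu\eps^\rho}\log\frac{2D}{\eps}\Big)
\]
samples, each evaluated at no more than two points (Theorem~\ref{th:upper}). The implied constant depends only on $\rho$, and the second term is of lower order as $\eps\to0$. Under quadratic growth, the error after $n$ samples thus drops from $n^{-1/4}$ to $n^{-1/3}$. The correction does not depend on $\Phi$, and it also applies to variational inequalities over $C$ with a bounded monotone operator.
\item Suppose that $L\ge384\rho^3\mu D^{\rho-2}$ and that $\eps/D$ is small. In dimension $d\gtrsim(D/\eps)\log(2Q)$, every randomized method with $Q$ first-order queries needs $\Omega(N_\eps)$ samples (Theorem~\ref{th:lower}). This holds for a linear objective and additive isotropic Gaussian noise, however often each sample is reused.
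\end{itemize}
The symmetry in Assumption~\ref{ass:noise} cannot be omitted from the first result; see Remark~\ref{rem:asym}.

The idea of the method is the following. A control variate gives nearly noiseless access to $\Psi-\inner{y,\cdot}$, where $y$ is a small unknown vector that we call the \emph{tilt}. The harmful part of the tilt is its variation along $C$. Averaging with a fresh batch, whose noise is $\bar\xi$, gives the tilt $(y+\bar\xi)/2$. This halves the old error but adds a new one. A proximal step absorbs most of the new error, at the price of a bias that depends on the base point of the step. To find a good base point we run the proximal method on resampled copies $\Delta$ of $\bar\xi$. The tilts that can be simulated have the form $y+\Delta$, so they are twice too large. However, the error bound makes resolvents with large steps close to the projection onto $C$, and hence almost independent of the step. The simulation at double scale therefore predicts the real step, and the harmful part of the tilt is halved, up to a small remainder.

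\subsection{Related literature}

Deterministic penalty schemes for \eqref{eq:SBP} go back to \cite{AC,ACP}; see \cite{SS} for another first-order approach and \cite{CSJW} for rates under H\"olderian error bounds. Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that, without an assumption such as an error bound, zero-respecting first-order methods cannot control $|\Phi(X)-\Phi_*|$, even with exact gradients.

For a stochastic lower level, Jalilzadeh, Yousefian and Ebrahimi \cite{JYE} reach $\Phi(X)-\Phi_*\le\eps_f$ and $\Psi(X)\le\eps_g$ with $O(\eps_f^{-4}+\eps_g^{-4})$ samples. The closest earlier result is that of Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari \cite{Cao}. Using smooth samples evaluated at two points, they need $\widetilde O(\eps_f^{-2}+\eps_g^{-2})$ samples. With $\eps_g=\mu\eps^\rho$ this is $\widetilde O(\eps^{-2\rho})$. They assume sub-Gaussian noise and a smooth objective, but neither symmetry nor convexity of the individual samples. The recent tight bounds of \cite{GWY,PY} concern stationary points of bilevel problems with a strongly convex lower level, where there is no selection among minimizers. The exponents $4$ and $3$ also occur in the search for stationary points of nonconvex functions \cite{ACDFSW}, for a different reason.

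Several ingredients are classical. Our control variate is that of Johnson and Zhang \cite{JZ}. The analysis of stochastic gradient descent through the noise at a minimizer is in \cite{BM}, restarts under a growth condition are in \cite{JN}, and the energy estimate for stochastic proximal steps is in \cite{Ber}. We resample by McCarthy's balanced half-samples \cite{McC}; the exactness of such group-based resampling under symmetry goes back to Hartigan \cite{Har}. Adding simulated noise in order to undo real noise is the principle of SIMEX \cite{CS}. The lower bound hides random directions as in \cite{NY}, and it uses the convex extension formula of Azagra, Le Gruyer and Mudarra \cite{ALM}. To our knowledge, the halving step, the hard instance and the exponent $q$ are new.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects preliminary facts. Section~\ref{sec:halving} defines and analyzes the halving step. Section~\ref{sec:upper} proves the complexity bound and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:conclusion} discusses open questions. Two routine estimates are proved in the appendix.

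\section{Notation and preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$. For a random vector $V$ we write $\|V\|=(\Ex|V|^2)^{1/2}$. The letter $K$ denotes positive constants that depend only on $\rho$ and may change from line to line.

\paragraph{Elements of variational analysis}
Let $\Pi$ be the projection onto $\cX$, let $d_C=\dist(\cdot,C)$, and fix a point $x^\circ\in\cX$. For $z\in C$ define
\[
\Gamma_z(y)=\max_{z'\in C}\inner{y,z'-z}.
\]
This function is nonnegative, positively homogeneous and $D$-Lipschitz, and
\begin{equation}\label{eq:Gamma}
\inner{y,x-z}\le\Gamma_z(y)+|y|\,d_C(x)\qquad\text{for all }x,y\in\R^d.
\end{equation}
The resolvent of the penalty is $J_\lambda(v)=\argmin_{x\in\cX}\{\lambda\Psi(x)+\frac12|x-v|^2\}$.

\begin{lemma}\label{lem:resolvent}
Let $v\in\R^d$, $\lambda>0$, $x=J_\lambda(v)$, $u=(v-x)/\lambda$ and $z\in C$.
\begin{itemize}
\item[(i)] $|u|\le d_C(v)/\lambda$, \ $\Gamma_z(u)\le\inner{u,x-z}$, \ and \ $\Psi(x)\le|u|\,d_C(x)$.
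\item[(ii)] If $r>0$ and $\gamma=\mu r^{\rho-1}$, then $d_C(x)\le r(1+|u|/\gamma)$.
\item[(iii)] If $x'=J_{2\lambda}(v)$, then $|x-x'|^2\le\lambda(\Psi(x)-\Psi(x'))$.
\end{itemize}
\end{lemma}

\begin{proof}
Comparing $x$ with the projection of $v$ onto $C$ gives $|v-x|\le d_C(v)$. Optimality of $x$ gives
\begin{equation}\label{eq:opt}
\inner{v-x,x''-x}\le\lambda(\Psi(x'')-\Psi(x))\qquad\text{for all }x''\in\cX.
\end{equation}
Hence $\inner{u,x-z'}\ge\Psi(x)\ge0$ for every $z'\in C$, which proves the rest of (i). Together with the error bound, (i) yields $(d_C(x)/r)^{\rho-1}\le|u|/\gamma$. Since $\rho\ge2$, this implies (ii). For (iii), take $x''=x'$ in \eqref{eq:opt} and add the corresponding inequality $\inner{v-x',x-x'}\le2\lambda(\Psi(x)-\Psi(x'))$.
\end{proof}

\paragraph{Elements of probability theory}
A convex function with $L$-Lipschitz gradient satisfies
\[
|\nabla\psi(x)-\nabla\psi(x')|^2\le2L\big(\psi(x)-\psi(x')-\inner{\nabla\psi(x'),x-x'}\big);
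\]
see \cite[Theorem 2.1.5]{Nes}. In particular, $\nabla\psi$ is $1/L$-cocoercive. Since $\Psi(z_0)=0$ and $\nabla\Psi(z_0)=0$, taking expectations gives
\begin{equation}\label{eq:var}
\Ex|\nabla\psi(x)-\nabla\psi(z_0)|^2\le2L\Psi(x)\qquad\text{for all }x\in\R^d.
\end{equation}

Let $M\ge1$ and $n=2^l>2M$. Index a batch $(\zeta_i)$ of $n$ random vectors by $i\in\{0,1\}^l$. The \emph{characters} are the $n$ functions $i\mapsto(-1)^{\inner{i,i'}}$, $i'\in\{0,1\}^l$. They are pairwise orthogonal and form a group under multiplication. Put $\chi_0\equiv1$. Draw $\chi_1,\dots,\chi_{2M}$ uniformly without replacement from the nonconstant characters, independently of the samples, and set
\[
\hat\zeta_j=\frac1n\sum_i\chi_j(i)\zeta_i,\qquad 0\le j\le2M.
\]
Thus $\hat\zeta_0$ is the mean of the batch. For $j\ge1$, the vector $\hat\zeta_j$ is unchanged when the same vector is added to all $\zeta_i$.

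\begin{lemma}\label{lem:walsh}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\Ex\inner{\zeta_i,\zeta_{i'}}=0$ for $i\ne i'$ and $\|\zeta_i\|^2=n\nu^2$ for all $i$. Then $\|\hat\zeta_j\|=\nu$ for all $j$. If $1\le j\le M$ and $V\in L^2$ depends on the characters only through $\chi_1,\dots,\chi_{j-1}$, then
$\Ex\inner{V,\hat\zeta_j}\le\|V\|\nu/\sqrt M$. The vector $V$ may depend on the batch.
\item[(ii)] If the $\zeta_i$ are independent and symmetric, then $(\hat\zeta_0,\hat\zeta_1,\dots,\hat\zeta_M)$ is exchangeable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By orthogonality of the characters, the $\hat\zeta_j$ are orthogonal in $L^2$ and have norm $\nu$. Given $V$, the batch and $\chi_1,\dots,\chi_{j-1}$, the characters $\chi_j,\dots,\chi_{2M}$ all have the same law. Therefore
\[
\Ex\inner{V,\hat\zeta_j}=\Ex\Big\langle V,\frac1M\sum_{j'=M+1}^{2M}\hat\zeta_{j'}\Big\rangle\le\frac{\|V\|\,\nu}{\sqrt M}.
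\]
(ii) Let $\chi$ be an independent character, uniform among all $n$ characters. Replacing $(\zeta_i)$ by $(\chi(i)\zeta_i)$ does not change the law of the batch, and it amounts to replacing $(\chi_0,\dots,\chi_M)$ by $(\chi\chi_0,\dots,\chi\chi_M)$. The latter is a uniform ordered tuple of distinct characters, hence exchangeable.
\end{proof}

\section{Correcting the gradient of the penalty function}\label{sec:halving}

Assumptions \ref{ass:data}--\ref{ass:noise} hold throughout Sections \ref{sec:halving} and \ref{sec:upper}. To a \emph{scale} $r\in(0,D/1000]$ we attach the parameters
\begin{equation}\label{eq:param}
\gamma=\mu r^{\rho-1},\qquad M=\lfloor(D/r)^{2/3}\rfloor,\qquad\lambda=\frac{D}{\gamma\sqrt M},\qquad\theta=\frac{\gamma D}{\sqrt M}.
\end{equation}
Then $M\ge100$, $r\le DM^{-3/2}$ and $\gamma\le Lr$. It follows that
\begin{equation}\label{eq:rel}
\frac r\lambda\le\frac\gamma M,\qquad\lambda\gamma r\le\frac{D^2}{M^2},\qquad\gamma r\le\frac\theta M,\qquad\lambda\gamma^2=\frac{D^2}{\lambda M}=\theta,\qquad L\lambda\ge1.
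\end{equation}
The batch size $n$ is the least power of two such that $n\ge\max\{\sigma^2/\gamma^2,\,18L\lambda M\}$. In particular $n>2M$.

\subsection{Anchors, tilts and inexact resolvents}

An \emph{anchor} at scale $r$ is a random point $a\in\cX$ with $\Ex\Psi(a)\le\gamma r$. Each fresh sample $\psi_t$ provides the field
\[
F_t(x)=\nabla\psi_t(x)-\nabla\psi_t(a).
\]
Given a known vector $c$, the \emph{correction}, the vector $F_t(x)-c$ is an unbiased estimate of $\nabla\Psi(x)-y$, where
\[
y=c+\nabla\Psi(a)
\]
is the \emph{tilt} of $c$. The tilt is not observed. Our aim is a correction for which $\Ex\Gamma_z(y)$ is much smaller than the trivial bound $D\|y\|$.

Resolvents are approximated by stochastic gradient steps. Let $s=1/(16L)$, and let $T$ be the least integer with $(1+s/(2\lambda))^{-2T}D^2\le\lambda\gamma r/2$. Since $L\lambda\ge1$ and $D^2/(\lambda\gamma r)\le(D/r)^{4/3}$, we have $T\le KL\lambda\log(D/r)$. For $\kappa\in\{\lambda,2\lambda\}$ and $p\in\R^d$, put $S_\kappa(p)=x_T$, where
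\begin{equation}\label{eq:solver}
x_0=x^\circ,\qquad x_{t+1}=\Pi\Big(\frac{x_t-sF_t(x_t)+(s/\kappa)p}{1+s/\kappa}\Big).
\end{equation}

\begin{lemma}\label{lem:solver}
Let $a$ be an anchor at scale $r$. Almost surely, the map $S_\kappa$ is nonexpansive. If the pair $(a,p)$ is independent of the samples used in \eqref{eq:solver}, and $\bar x=J_\kappa(p+\kappa\nabla\Psi(a))$, then
\[
\|S_\kappa(p)-\bar x\|^2\le\lambda\big(\gamma r+\Ex\Psi(\bar x)\big).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{The halving step}

\begin{definition}\label{def:halving}
Given $a$ and $c$, the \emph{halving step} at scale $r$ computes a new correction $c^+$ as follows. All its random choices are fresh and independent.
\begin{itemize}
\item[(H.1)] Draw a batch of $n$ samples and set $Z_i=-\nabla\psi_i(a)$. Draw characters as in Section~\ref{sec:prelim}, and draw $\tau$ uniformly from $\{1,\dots,M\}$.
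\item[(H.2)] Set $w'_0=x^\circ$ and, with independent copies $S^j_\lambda$ of $S_\lambda$,
\[
w'_j=S^j_\lambda\big(w'_{j-1}+\lambda(c+\hat Z_j)\big),\qquad1\le j<\tau.
\]
\item[(H.3)] Set $p=w'_{\tau-1}+\lambda(c+\hat Z_0)$ and return $c^+=(p-S_{2\lambda}(p))/(2\lambda)$.
\end{itemize}
\end{definition}

The step uses at most $n+MT$ samples. By \eqref{eq:rel},
\begin{equation}\label{eq:cost}
n+MT\le K\Big(\frac{\sigma^2}{\gamma^2}+\frac{LD^2}{\theta}\log\frac Dr\Big).
\end{equation}

\begin{proposition}\label{prop:halving}
Let $a$ be an anchor at scale $r$, and let $c$ be a random correction whose tilt satisfies $\|y\|\le20\gamma$. Then the tilt $y^+$ of $c^+$ satisfies
\[
\|y^+\|\le14\gamma\qquad\text{and}\qquad\Ex\Gamma_z(y^+)\le\tfrac12\Ex\Gamma_z(y)+44\,\theta\quad\text{for every }z\in C.
\]
\end{proposition}

\begin{proof}
Write
\[
Z_i=-\nabla\Psi(a)+\xi_i+\eta_i,\qquad\xi_i=-\nabla\psi_i(z_0).
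\]
The $\xi_i$ are independent and symmetric, and they are independent of $(a,c)$. Given $a$, the $\eta_i$ are i.i.d.\ and centered, and \eqref{eq:var} gives $\|\eta_i\|^2\le2L\gamma r$. So Lemma~\ref{lem:walsh}(i) applies to both families. By the choice of $n$ and \eqref{eq:rel},
\begin{equation}\label{eq:noise}
\|\hat\xi_j\|\le\gamma,\qquad\nu:=\|\hat\eta_j\|\le\Big(\frac{\gamma r}{9\lambda M}\Big)^{1/2}\le\frac{\gamma}{3M}.
\end{equation}
For $j\ge1$ we have $\hat Z_j=\hat\xi_j+\hat\eta_j$. Introduce the random map
\[
Y(v)=\frac1{2\lambda}\Big(v-S_{2\lambda}\big(v-2\lambda\nabla\Psi(a)\big)\Big),
\]
which is $1/\lambda$-Lipschitz by Lemma~\ref{lem:solver}. Step (H.3) says that
\[
y^+=Y\big(w'_{\tau-1}+\lambda(y+\hat\xi_0+\hat\eta_0)\big).
\]

\emph{Step 1: removing the nonsymmetric part of the noise.}
For the analysis, continue (H.2) up to $j=M$. With the same maps $S^j_\lambda$, define a second sequence by
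\[
w_0=x^\circ,\qquad w_j=S^j_\lambda\big(w_{j-1}+\lambda(c+\hat\xi_j)\big).
\]
Both sequences are independent of $\tau$. Put $e_j=w'_j-w_j$. Nonexpansiveness gives $|e_j|\le|e_{j-1}+\lambda\hat\eta_j|$. By Lemma~\ref{lem:walsh}(i),
\[
\|e_j\|^2\le\|e_{j-1}\|^2+\frac{2\lambda\nu}{\sqrt M}\|e_{j-1}\|+\lambda^2\nu^2\le\Big(1+\frac1M\Big)\|e_{j-1}\|^2+2\lambda^2\nu^2.
\]
Since $e_0=0$, we obtain $\|e_j\|\le2\sqrt M\lambda\nu$ for all $j\le M$. Hence $\tilde y=Y(w_{\tau-1}+\lambda(y+\hat\xi_0))$ satisfies
\begin{equation}\label{eq:step1}
\|y^+-\tilde y\|\le(2\sqrt M+1)\nu\le\gamma/\sqrt M.
\end{equation}

\emph{Step 2: exchanging real and resampled noise.}
For $1\le j\le M$ put
\[
v_j=w_{j-1}+\lambda(y+\hat\xi_j),\qquad x_j=J_\lambda(v_j),\qquad u_j=(v_j-x_j)/\lambda.
\]
Thus $w_j$ is the approximation of $x_j$ described in Lemma~\ref{lem:solver}. The point $w_{j-1}$ depends on the batch and the characters only through $\hat\xi_1,\dots,\hat\xi_{j-1}$. The tuple $(\hat\xi_0,\dots,\hat\xi_M)$ is independent of $a$, $c$, $\tau$ and the samples used by the solvers, and it is exchangeable by Lemma~\ref{lem:walsh}(ii). Conditioning on $\tau=j$ and exchanging $\hat\xi_0$ with $\hat\xi_j$, we find that
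\begin{equation}\label{eq:step2}
\tilde y\ \text{ has the same law as }\ Y(v_\tau).
\end{equation}

\emph{Step 3: the simulated iterates stay close to $C$.}
Let $B=\|d_C(v_\tau)\|/(\lambda\gamma)$, which is finite. Lemma~\ref{lem:resolvent}(i),(ii) gives
\[
\|u_\tau\|\le\gamma B,\qquad\|d_C(x_\tau)\|\le r(1+B),\qquad\Ex\Psi(x_\tau)\le\gamma rB(1+B).
\]
By Lemma~\ref{lem:solver} and \eqref{eq:rel},
\[
\|w_\tau-x_\tau\|^2\le\lambda\big(\gamma r+\Ex\Psi(x_\tau)\big)\le(1+B)^2D^2/M^2.
\]
Because $\tau$ is uniform, $\|d_C(w_{\tau-1})\|^2\le D^2/M+\|d_C(w_\tau)\|^2$. Inserting these bounds into the definition of $v_\tau$ yields
\[
\gamma B\le\|y\|+\gamma+\frac1\lambda\Big(\frac D{\sqrt M}+(1+B)\Big(r+\frac DM\Big)\Big)
\le22\gamma+\gamma(1+B)\Big(\frac1M+\frac1{\sqrt M}\Big).
\]
As $M\ge100$, this implies $B\le25$. Consequently
\begin{equation}\label{eq:step3}
\|d_C(x_\tau)\|\le26r,\qquad\|w_\tau-x_\tau\|^2\le\lambda\big(\gamma r+\Ex\Psi(x_\tau)\big)\le(26D/M)^2.
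\end{equation}

\emph{Step 4: the simulated tilt $u_\tau$ is nearly as good as $y$.}
We have $u_j=y+\hat\xi_j+(w_{j-1}-x_j)/\lambda$. The three-point identity and Young's inequality give
\[
\inner{u_j,x_j-z}\le\inner{y,x_j-z}+\inner{\hat\xi_j,w_{j-1}-z}+\frac\lambda2|\hat\xi_j|^2+\frac{|w_{j-1}-z|^2-|x_j-z|^2}{2\lambda}.
\]
The left side is at least $\Gamma_z(u_j)$, by Lemma~\ref{lem:resolvent}(i). On the right side, we bound the first term by \eqref{eq:Gamma}. The second term has expectation at most $D\gamma/\sqrt M=\theta$, by Lemma~\ref{lem:walsh}(i). In the last term we use $|x_j-z|^2\ge|w_j-z|^2-2D|w_j-x_j|$. Averaging over $j$ and telescoping, we get
\[
\Ex\Gamma_z(u_\tau)\le\Ex\Gamma_z(y)+\|y\|\,\|d_C(x_\tau)\|+\theta+\frac{\lambda\gamma^2}2+\frac{D^2}{2\lambda M}+\frac D\lambda\|w_\tau-x_\tau\|.
\]
By \eqref{eq:rel} and \eqref{eq:step3}, the last five terms sum to at most $(520/M+2+26)\theta$. Thus
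\begin{equation}\label{eq:step4}
\Ex\Gamma_z(u_\tau)\le\Ex\Gamma_z(y)+34\,\theta.
\end{equation}

\emph{Step 5: doubling the step halves the tilt.}
Let $x'=J_{2\lambda}(v_\tau)$ and $u'=(v_\tau-x')/(2\lambda)$. Lemma~\ref{lem:resolvent}(iii) gives $\Psi(x')\le\Psi(x_\tau)$ and $|x'-x_\tau|^2\le\lambda\Psi(x_\tau)$. Note that $D/(\lambda M)=\gamma/\sqrt M$. So \eqref{eq:step3} and Lemma~\ref{lem:solver} imply
\[
\|u'-\tfrac12u_\tau\|\le\frac{13\gamma}{\sqrt M},\qquad\|Y(v_\tau)-u'\|\le\frac{13\gamma}{\sqrt M}.
\]
Moreover $\|u'\|\le\gamma B/2$, by Lemma~\ref{lem:resolvent}(i). With \eqref{eq:step1} and \eqref{eq:step2}, this gives
$\|y^+\|\le\frac{25}2\gamma+14\gamma/\sqrt M\le14\gamma$.
Finally, $\Gamma_z$ is positively homogeneous and $D$-Lipschitz. Hence
\[
\Ex\Gamma_z(y^+)\le\Ex\Gamma_z(Y(v_\tau))+\theta\le\tfrac12\Ex\Gamma_z(u_\tau)+27\,\theta,
\]
and \eqref{eq:step4} completes the proof.
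\end{proof}

\section{Complexity analysis of the corrected penalty scheme}\label{sec:upper}

We apply the halving step at the scales
\[
r_k=2^{-k/(2\rho-2)}\frac D{1000},\qquad k=0,1,2,\dots
\]
Let $\gamma_k,\theta_k$ be the corresponding parameters \eqref{eq:param}, and put $\Theta_k=\gamma_kD^{2/3}r_k^{1/3}$. Then
\begin{equation}\label{eq:geom}
\frac{\gamma_{k-1}}{\gamma_k}=\sqrt2,\qquad\sqrt2\le\frac{\Theta_{k-1}}{\Theta_k}\le2^{2/3}<\frac85,\qquad\Theta_k\le\theta_k\le2\Theta_k.
\end{equation}

\begin{lemma}\label{lem:anchor}
An anchor at scale $r_k$ can be computed from $K(\sigma^2/\gamma_k^2+LD^2/\Theta_k)$ samples, each evaluated at one point.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{proposition}\label{prop:correction}
Let $\eps\in(0,D]$. Using at most
\begin{equation}\label{eq:budget}
K\Big(N_\eps+\frac{LD^2}{\mu\eps^\rho}\log\frac{2D}\eps\Big)
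\end{equation}
samples, each evaluated at no more than two points, one can compute $a\in\cX$ and a correction $c$ with tilt $y$ such that
\[
\Ex\Psi(a)\le\mu\eps^\rho,\qquad\|y\|\le14\mu\eps^{\rho-1},\qquad\Ex\Gamma_z(y)\le440\,\mu\eps^\rho\quad\text{for every }z\in C.
\]
\end{proposition}

\begin{proof}
Let $\ell$ be the least index with $\Theta_\ell\le\mu\eps^\rho$. Since $\mu r_\ell^\rho\le\Theta_\ell$, we have $r_\ell\le\eps$. Compute an anchor $a$ at scale $r_\ell$. It is also an anchor at every larger scale.

Let $c_0=\hat Z_0$ be the mean of a batch (H.1) at scale $r_0$. Its tilt is $y_0=\hat\xi_0+\hat\eta_0$. So \eqref{eq:noise} gives $\|y_0\|\le2\gamma_0$ and $\Ex\Gamma_z(y_0)\le2D\gamma_0=20\Theta_0$. For $k=1,\dots,\ell$, obtain $c_k$ from $c_{k-1}$ by the halving step at scale $r_k$. We claim that the tilts satisfy
\[
\|y_k\|\le14\gamma_k,\qquad\Ex\Gamma_z(y_k)\le440\,\Theta_k.
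\]
This follows by induction from Proposition~\ref{prop:halving} and \eqref{eq:geom}, because $14\sqrt2\le20$ and $\frac12\cdot\frac85\cdot440+88=440$. The correction $c=c_\ell$ has the required properties.

It remains to count samples. We have $\Theta_\ell=\mu D^\rho(r_\ell/D)^{\rho-2/3}$. Minimality of $\ell$, or the inequality $\eps\le D$ if $\ell=0$, gives $\Theta_\ell\ge\mu\eps^\rho/K$. Therefore
\[
\frac{r_\ell}D\ge\frac1K\Big(\frac\eps D\Big)^{3\rho/(3\rho-2)},\qquad\frac{\sigma^2}{\gamma_\ell^2}\le KN_\eps.
\]
By \eqref{eq:geom}, the bounds \eqref{eq:cost} grow geometrically in $k$. Their sum and the cost of the anchor are thus bounded by \eqref{eq:budget}.
\end{proof}

The correction can be used for any upper level. Let $\opA$ be a monotone operator whose values on $\cX$ are nonempty and have norm at most $G$. Assume that the inclusion
\begin{equation}\label{eq:MI}\tag{MI}
0\in\opA(\bar z)+\mathrm N_C(\bar z)
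\end{equation}
has a solution, where $\mathrm N_C$ is the normal cone. These conditions hold for $\opA=\partial\Phi$. Set
\[
\beta=\frac G{\mu\eps^{\rho-1}},\qquad T_\eps=\Big\lceil\frac{LD^2}{\mu\eps^\rho}\Big\rceil,\qquad s=\frac1{16L}.
\]
With $(a,c)$ from Proposition~\ref{prop:correction}, fresh samples and measurable selections $X_t^*\in\opA(X_t)$, the \emph{corrected penalty scheme} is
\begin{equation}\label{eq:scheme}
X_0=x^\circ,\qquad V_t=\beta^{-1}X_t^*+F_t(X_t)-c,\qquad X_{t+1}=\Pi(X_t-sV_t).
\end{equation}
Its output $X$ is $X_t$ for an independent uniform index $t\in\{0,\dots,T_\eps-1\}$.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{ass:data}--\ref{ass:noise} hold, let $\opA$ be as above, and let $\eps\in(0,D]$. Including the computation of $(a,c)$, the scheme \eqref{eq:scheme} uses at most \eqref{eq:budget} samples, and evaluates each sample gradient at no more than two points. Its output satisfies:
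\begin{itemize}
\item[(a)] $\Ex[\dist(X,C)^2]^{1/2}\le40\eps$;
\item[(b)] $\Ex\inner{z^*,X-z}\le KG\eps$ for every fixed $z\in C$ and $z^*\in\opA(z)$;
\item[(c)] if $\opA=\partial\Phi$, then $\Err(X)\le K\eps$.
\end{itemize}
Running the scheme with $\eps/K$ in place of $\eps$ gives $\Err(X)\le\eps$ within a budget of the same form.
\end{theorem}

\begin{proof}
The sample count follows from Proposition~\ref{prop:correction} and the choice of $T_\eps$. Let $X^*$ and $V$ be the values of $X_t^*$ and $V_t$ at the output index. For $z\in C$, expand $|X_t-sV_t-z|^2$, use nonexpansiveness of $\Pi$ and sum over $t$. This gives
\begin{equation}\label{eq:energy}
\Ex\inner{\beta^{-1}X^*+\nabla\Psi(X)-y,\,X-z}\le\frac{D^2}{2sT_\eps}+\frac s2\|V\|^2.
\end{equation}
The first term on the right is at most $8\mu\eps^\rho$. To bound the second, write
\[
V_t=\beta^{-1}X_t^*-y+\big[\nabla\psi_t(X_t)-\nabla\psi_t(z_0)\big]-\big[\nabla\psi_t(a)-\nabla\psi_t(z_0)-\nabla\Psi(a)\big].
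\]
By \eqref{eq:var}, Proposition~\ref{prop:correction} and the inequality $\mu\eps^{\rho-2}\le L$,
\[
\frac s2\|V\|^2\le\frac1{8L}\Big(\frac{G^2}{\beta^2}+\|y\|^2+2L\,\Ex\Psi(X)+2L\,\Ex\Psi(a)\Big)\le\frac14\Ex\Psi(X)+26\mu\eps^\rho.
\]
On the left side of \eqref{eq:energy} we use $\inner{\nabla\Psi(X),X-z}\ge\Psi(X)$ and \eqref{eq:Gamma}. Put $\omega=\|d_C(X)\|/\eps$. The error bound and Jensen's inequality give $\Ex\Psi(X)\ge\mu\eps^\rho\omega^\rho$. After division by $\mu\eps^\rho$ we arrive at
\begin{equation}\label{eq:final}
\frac{\Ex\inner{X^*,X-z}}{G\eps}+\frac34\omega^\rho\le474+14\omega\qquad\text{for every }z\in C.
\end{equation}

Let $\bar z$ solve \eqref{eq:MI}, with $\bar z^*\in\opA(\bar z)$ and $-\bar z^*\in\mathrm N_C(\bar z)$. By monotonicity,
\[
\inner{X^*,X-\bar z}\ge\inner{\bar z^*,X-\bar z}\ge-G\,d_C(X).
\]
So \eqref{eq:final} gives $\frac34\omega^\rho\le474+15\omega$. As $\rho\ge2$, this implies $\omega\le40$, which is (a). Part (b) now follows from \eqref{eq:final} and monotonicity. For $\opA=\partial\Phi$ we have $-G\,d_C(X)\le\Phi(X)-\Phi_*\le\inner{X^*,X-\bar z}$. Hence $|\Phi(X)-\Phi_*|\le\inner{X^*,X-\bar z}+2G\,d_C(X)$, and (c) follows from (a) and \eqref{eq:final}.
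\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{definition}
An \emph{$(n,Q)$-method} is a randomized algorithm that knows $\Phi$, $\cX$ and the constants, and has access to $n$ samples $\psi_1,\dots,\psi_n$. It makes at most $Q$ adaptive queries $(i,x)\in\{1,\dots,n\}\times\R^d$, each answered by $(\psi_i(x),\nabla\psi_i(x))$. It then returns a point $X\in\R^d$.
\end{definition}

In the hard instance, $C$ is a cone over a slice of a ball, and the solution is its tip. A method sees only the ball. The samples are weakly correlated with the direction of the tip, and the ball is wide enough to shield the tip from every query that exploits this correlation.

\subsection{Construction of the instance}

Let $d\ge3$ and $m=\lfloor(d-1)/2\rfloor\ge d/4$. Write $x=(x_0,x_1,x_2)\in\R^m\times\R^m\times\R^{d-2m}$, and fix a unit vector $\mathsf e\in\R^{d-2m}$. Let $\cX$ be the centered ball of radius $3/2$, and let $\Phi(x)=-\inner{\mathsf e,x_2}$.

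Define a convex function $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(t)=\min\{t^{\rho-1},t\}$. The ratio $\phi'(t)/t$ is nondecreasing and $\phi'(t)/t^{\rho-1}$ is nonincreasing. Hence, for $t,t'\ge0$,
\begin{equation}\label{eq:phi}
\tfrac1\rho\,t\phi'(t)\le\phi(t)\le\tfrac12\,t\phi'(t),\qquad t'\phi'(t)\le t\phi'(t)+t'\phi'(t').
\end{equation}
Take positive parameters $b,\gamma,\alpha,\delta,h$ satisfying
\begin{equation}\label{eq:lbparam}
b\le1,\qquad\gamma=b^{\rho-1},\qquad\alpha\le\frac1{4\rho},\qquad\delta\le\gamma,\qquad\delta\alpha^2\le\frac{b\gamma}{4\rho},\qquad h=\frac{\delta^{1/\rho}}{4\rho}.
\end{equation}
Note that $\gamma=\phi'(b)$. The function that a method will see is
\[
f(x)=\phi(\dist(x,\cB))+b\gamma-\phi(b),\qquad\cB=\{(0,p,0)\mid|p|\le\alpha\}.
\]
Up to a constant, $f$ is the infimal convolution of $\phi(|\cdot|)$ with the indicator of $\cB$. So it is convex with $(\rho-1)$-Lipschitz gradient. For two hidden unit vectors $u_0,u_1\in\R^m$, put
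\begin{gather*}
g=(\gamma u_0,\delta u_1,0),\qquad z=(bu_0,u_1,h\mathsf e),\\
C_0=\{(bu_0,p,0)\mid|p|\le\alpha,\ |\inner{p,u_1}|\le\alpha^2\},\qquad C=\conv(C_0\cup\{z\}),\\
\cU=\{x\in\R^d\mid\inner{x_0,u_0}\le|x_0|/4,\ \ |\inner{x_1,u_1}|\le\alpha|x_1|\}.
\end{gather*}
Then $C\subset\cX$ and $\Phi_*=\Phi(z)=-h$.

\begin{lemma}\label{lem:instance}
There is a convex function $\Psi:\R^d\to[0,\infty)$ with $32\rho$-Lipschitz gradient such that:
\begin{itemize}
\item[(i)] $\Psi^{-1}(0)=C$, and $\Psi\ge\mu_0d_C^\rho$ on $\cX$, where $\mu_0=3^{1-\rho}/(4\rho^2)$;
\item[(ii)] at every point of $\cU$, the functions $\Psi$ and $\Psi_0=f-\inner{g,\cdot}$ have the same value and the same gradient.
\end{itemize}
Moreover, every $x\in\cU$ satisfies $d_C(x)+|\Phi(x)-\Phi_*|>h/8$.
\end{lemma}

\begin{proof}
Fix $x\in\cU$. Let $p$ be its projection onto $\cB$, and put
\[
t=|x-p|,\qquad e=\nabla f(x),\qquad\Lambda=t\phi'(t)+b\gamma.
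\]
The vector $e$ is a nonnegative multiple of $x-p$ and has norm $\phi'(t)$. Its blocks $e_0,e_1$ are nonnegative multiples of $x_0,x_1$, and $\inner{e,p}=\alpha|e_1|$. Let $T_x(x')=\Psi_0(x)+\inner{e-g,x'-x}$ be the tangent plane of $\Psi_0$ at $x$. We first show that
\begin{equation}\label{eq:three}
|e-g|^2\le4\Lambda,\qquad\Psi_0(x)\ge\frac\Lambda{4\rho},\qquad\max_CT_x\le-\frac\Lambda{2\rho}.
\end{equation}

The first inequality follows from $|e|^2\le t\phi'(t)$ and $|g|^2\le2\gamma^2\le2b\gamma$.

For the second, convexity of $\phi$ gives $f(x)\ge\gamma t$, and \eqref{eq:phi} gives $f(x)\ge\Lambda/\rho$ and $\gamma t\le\Lambda$. Since $x\in\cU$,
\[
\gamma\inner{x_0,u_0}\le\frac{\gamma t}4\le\frac{f(x)}4,\qquad
\delta\inner{x_1,u_1}\le\delta\alpha(\alpha+t)\le\frac{b\gamma+\gamma t}{4\rho}\le\frac\Lambda{2\rho}.
\]
Thus $\Psi_0(x)\ge\frac34f(x)-\Lambda/(2\rho)\ge\Lambda/(4\rho)$.

For the third, put $H=t\phi'(t)-\phi(t)+\phi(b)$. As before, $H\ge b\phi'(t)$ and $H\ge\Lambda/\rho$. At a point $x'=(bu_0,x_1',x_2')$, direct substitution gives
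\[
T_x(x')=\big[b\inner{e_0,u_0}-H\big]+\big[\inner{e_1,x_1'}-\alpha|e_1|\big]+\big[\inner{e_2,x_2'}-\delta\inner{u_1,x_1'}\big].
\]
The first bracket is at most $-\frac34H\le-3\Lambda/(4\rho)$. The second is nonpositive on $C_0$, where $|x_1'|\le\alpha$. It is also nonpositive at $z$, because $\inner{e_1,u_1}\le\alpha|e_1|$. On $C_0$, the third bracket is at most $\delta\alpha^2\le\Lambda/(4\rho)$. At $z$, by \eqref{eq:phi} with $t'=4\rho h$, it is at most
\[
h\phi'(t)-\delta\le\frac{t\phi'(t)+(4\rho h)^\rho}{4\rho}-\delta\le\frac\Lambda{4\rho}.
\]
Since $T_x$ is affine, \eqref{eq:three} is proved.

We now use the extension formula of \cite{ALM}, verifying directly the properties we need. Consider the paraboloids
\[
P_x=T_x+16\rho|\cdot-x|^2\quad(x\in\cU),\qquad P'_c=16\rho|\cdot-c|^2\quad(c\in C),
\]
and let $\Psi$ be the biconjugate of their pointwise infimum. By Young's inequality and \eqref{eq:three},
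\[
P_x(x')\ge\Psi_0(x)-\frac{|e-g|^2}{32\rho}+8\rho|x'-x|^2\ge\frac{\Lambda+|x'-x|^2}{8\rho}.
\]
The point $(bu_0,p_1,0)$ lies in $C_0$, so $d_C(x')\le|x'-x|+t+b$. Convexity of $\phi$ and \eqref{eq:phi} then give $\phi(d_C(x')/3)\le(|x'-x|^2+\Lambda)/6$. Hence each $P_x$ lies above the continuous convex function $\frac3{4\rho}\phi(d_C/3)$. So does each $P'_c$, and therefore so does $\Psi$. As $\Psi(c)\le P'_c(c)=0$ on $C$, and $d_C\le3$ on $\cX$, this proves (i).

Each paraboloid has Hessian $32\rho\,\mathrm{Id}$. So $\Psi^*$ is $|\cdot|^2/(64\rho)$ plus a supremum of affine functions. It is therefore strongly convex with modulus $1/(32\rho)$, and $\nabla\Psi$ is $32\rho$-Lipschitz.

Let $x\in\cU$. Convexity and smoothness of $\Psi_0$ give $T_x\le\Psi_0\le P_{x''}$ for all $x''\in\cU$. For $c\in C$, \eqref{eq:three} gives $\sup(T_x-P'_c)=T_x(c)+|e-g|^2/(64\rho)\le0$. Hence $T_x\le\Psi\le P_x$, which proves (ii).

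Finally, suppose that $d_C(x)+|\Phi(x)-\Phi_*|\le h/8$. Write the projection of $x$ onto $C$ as $x'=(1-\vartheta)c+\vartheta z$ with $c\in C_0$. Then $(1-\vartheta)h=\Phi(x')-\Phi_*\le h/8$. So $\inner{x_1',u_1}\ge3/4$ and $|x_1'|\le1$. It follows that $\inner{x_1,u_1}\ge1/2>\alpha|x_1|$, and hence $x\notin\cU$.
\end{proof}

\subsection{The sample complexity under Gaussian noise}

\begin{theorem}\label{th:lower}
For every $\rho\ge2$ there is a constant $K$ with the following property. Let $\cX\subset\R^d$ be a ball of diameter $D$, let $n,Q\ge1$, and suppose that
\[
L\ge384\rho^3\mu D^{\rho-2},\qquad0<\eps\le\frac DK,\qquad d\ge K\frac D\eps\log(2Q),\qquad n\le\frac{N_\eps}K.
\]
Then every $(n,Q)$-method has $\Err(X)>\eps$ on some instance satisfying Assumptions \ref{ass:data}--\ref{ass:noise}. In this instance $\Phi$ is linear and $\psi=\Psi-\inner{\xi,\cdot}$, with $\xi\sim N(0,\sigma^2\mathrm{Id}/d)$.
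\end{theorem}

\begin{proof}
The quantities $L/(\mu D^{\rho-2})$, $\eps/D$ and $N_\eps$ are invariant under rescaling of $x$, $\psi$ and $\Phi$. So we may assume that $\cX$ is centered, $D=3$, $\mu=\mu_0$ and $G=1$. The hypothesis on $L$ then reads $L\ge32\rho$. Choose the parameters by
\[
h=16\eps,\qquad\delta=(4\rho h)^\rho,\qquad\alpha^3=\frac b{4\rho},\qquad\gamma=b^{\rho-1},\qquad\alpha\gamma=\delta.
\]
Up to factors depending on $\rho$, this gives $b\asymp\eps^{3\rho/(3\rho-2)}$, $\gamma^2\asymp\eps^q$ and $\alpha^2\asymp\eps^{2\rho/(3\rho-2)}\ge\eps$. If $K$ is large enough, then \eqref{eq:lbparam} holds and
\begin{equation}\label{eq:lbcond}
S^2:=\frac{m\sigma^2}{nd}\ge(64\gamma)^2,\qquad4(Q+1)e^{-m\alpha^2/8}\le\frac14.
\end{equation}

Draw $u_0,u_1$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and take $\Psi$ from Lemma~\ref{lem:instance}. Put $Z_i=g+\xi_i$. On $\cU$, the sample $\psi_i$ has the same value and gradient as $f-\inner{Z_i,\cdot}$. Consider the \emph{simulated run}, in which every query $(i,x)$ is answered from $f-\inner{Z_i,\cdot}$. Its query points and its output, at most $Q+1$ points in total, are functions of $Z_1,\dots,Z_n$ and the random seed of the method. If they all lie in $\cU$, then by induction on the queries the true run coincides with the simulated one.

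Let $\bar Z^{0},\bar Z^{1}$ be the first two blocks of $\frac1n\sum_iZ_i$. Given $Z_1,\dots,Z_n$ and the seed, the coordinates of $u_0$ and $u_1$ are independent. By Bayes' formula, their conditional means are
\[
\bar u_{0,j}=\frac1{\sqrt m}\tanh\frac{\sqrt m\,\gamma\bar Z^{0}_j}{S^2},\qquad
\bar u_{1,j}=\frac1{\sqrt m}\tanh\frac{\sqrt m\,\delta\bar Z^{1}_j}{S^2}.
\]
Both $\|\bar Z^0\|^2$ and $\|\bar Z^1\|^2$ are at most $\gamma^2+S^2\le2S^2$. Using $|\tanh t|\le|t|$ and $\delta=\alpha\gamma$, we get $\|\bar u_0\|^2\le2/64^2$ and $\|\bar u_1\|^2\le2\alpha^2/64^2$. By Markov's inequality, with probability at least $15/16$,
\[
|\bar u_0|\le1/8\qquad\text{and}\qquad|\bar u_1|\le\alpha/2.
\]
For each point $x$ of the simulated run and each $k\in\{0,1\}$, Hoeffding's inequality, applied conditionally, gives
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(|\inner{x_k,u_k-\bar u_k}|>\frac\alpha2|x_k|\Big)\le2e^{-m\alpha^2/8}.
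\end{equation}
By \eqref{eq:lbcond} and the union bound, all these points lie in $\cU$ with probability at least $11/16$. On this event, Lemma~\ref{lem:instance} shows that $d_C(X)+|\Phi(X)-\Phi_*|>h/8=2\eps$. The average of $\Err(X)$ over $(u_0,u_1)$ therefore exceeds $\eps$, and so does its value for some $(u_0,u_1)$.
\end{proof}

\begin{corollary}
Fix $D,G,\mu,\sigma>0$, $\rho\ge2$ and $L\ge384\rho^3\mu D^{\rho-2}$. As $\eps\to0$, the least number of queries that guarantees $\Err(X)\le\eps$ on all instances satisfying Assumptions \ref{ass:data}--\ref{ass:noise}, in all dimensions, is $\Theta(\eps^{-q})$. Under quadratic growth it is $\Theta(\eps^{-3})$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}, because $\rho<q$. A method with $Q$ queries uses at most $Q$ samples. So the lower bound follows from Theorem~\ref{th:lower} with $n=Q$ and $d$ large.
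\end{proof}

\begin{remark}\label{rem:asym}
The same instances show that Theorem~\ref{th:upper} fails for centered noise of finite variance that is not symmetric. In the normalization above, take $h=16\eps$, $\delta=\gamma=(4\rho h)^\rho$, $b=\gamma^{1/(\rho-1)}$ and $\alpha^2=b/(4\rho)$. Then \eqref{eq:lbparam} holds for small $\eps$. Suppose that $n\le\sigma^2/(8\gamma^2)$. Let $Z_i=4ng$ with probability $1/(4n)$, and $Z_i=0$ otherwise. The noise $\xi_i=Z_i-g$ is centered, with $\Ex|\xi_i|^2\le4n|g|^2\le\sigma^2$. All $Z_i$ vanish on an event of probability at least $3/4$ that is independent of $(u_0,u_1)$. Conditionally on this event, \eqref{eq:hoeffding} holds with $\bar u_k=0$. If $d$ is large enough for the second inequality in \eqref{eq:lbcond}, the run stays in $\cU$ with probability at least $9/16$, so $\Err(X)>\eps$ on some instance. Without symmetry, order $\eps^{-2\rho}$ samples are thus needed in high dimension.
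\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}

For smooth convex samples with symmetric noise, and under a H\"olderian error bound, we have determined the dimension-free complexity of \eqref{eq:SBP} as $\eps\to0$. A penalty scheme attains it once its gradient is corrected, and the correction needs no knowledge of the upper level. Two directions remain open here.

\paragraph{Continuous time}
In (H.2) the noise increment has size $\lambda\gamma=D/\sqrt M$ over $M$ steps. The iteration thus resembles a diffusion reflected in $C$, with drift proportional to the tilt. It would be interesting to merge the halving steps and the penalized inclusion of \cite{Luke} into one stochastic system with almost sure convergence at nearly the optimal rate.

\paragraph{Adaptation and uniform gap bounds}
Our scheme uses the values of $\mu$ and $\rho$, and we do not know whether the same rate can be reached without them. For variational inequalities, Theorem~\ref{th:upper}(b) bounds the expected gap at each fixed test point. It does not bound the expectation of the supremum over test points, whose optimal rate we leave open.

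\appendix
\section{Auxiliary facts and omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
By cocoercivity, $x\mapsto x-sF_t(x)$ is nonexpansive. So the iterates \eqref{eq:solver} for two inputs $p,p'$ satisfy
\[
(1+s/\kappa)|x_{t+1}-x'_{t+1}|\le|x_t-x'_t|+(s/\kappa)|p-p'|.
\]
As $x_0=x_0'$, induction gives $|x_T-x'_T|\le|p-p'|$.

Now condition on $(a,p)$. Put $\bar F=\nabla\Psi(\bar x)-\nabla\Psi(a)=\Ex F_t(\bar x)$. The optimality condition for $\bar x$ can be written as
\[
\bar x=\Pi\Big(\frac{\bar x-s\bar F+(s/\kappa)p}{1+s/\kappa}\Big).
\]
Let $\mathcal E_t=\Ex|x_t-\bar x|^2$ and $I_t=\Ex\inner{\nabla\Psi(x_t)-\nabla\Psi(\bar x),x_t-\bar x}\ge0$. Nonexpansiveness of $\Pi$ gives
\[
(1+s/\kappa)^2\mathcal E_{t+1}\le\mathcal E_t-2sI_t+2s^2\Ex|F_t(x_t)-F_t(\bar x)|^2+2s^2\Ex|F_t(\bar x)-\bar F|^2.
\]
By cocoercivity, $\Ex|F_t(x_t)-F_t(\bar x)|^2\le LI_t$. By \eqref{eq:var}, $\Ex|F_t(\bar x)-\bar F|^2\le4L(\Psi(\bar x)+\Psi(a))$. Since $sL\le1$, we get
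\[
(1+s/\kappa)^2\mathcal E_{t+1}\le\mathcal E_t+8s^2L\big(\Psi(\bar x)+\Psi(a)\big).
\]
We iterate this inequality and use $\sum_{t\ge1}(1+s/\kappa)^{-2t}\le\kappa/(2s)$. This gives
\[
\mathcal E_T\le(1+s/\kappa)^{-2T}D^2+4sL\kappa\big(\Psi(\bar x)+\Psi(a)\big)\le\frac\lambda2\big(\gamma r+\Psi(\bar x)+\Psi(a)\big).
\]
Take expectations over $(a,p)$ and use $\Ex\Psi(a)\le\gamma r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Run $x_{t+1}=\Pi(x_t-s'\nabla\psi_t(x_t))$ from a random point $x_0\in\cX$, with fresh samples and $s'\le1/(4L)$. Let $z$ be the projection of $x_0$ onto $C$. By \eqref{eq:var}, $\Ex|\nabla\psi(x)|^2\le4L\Psi(x)+2\sigma^2$. Therefore
\[
\|x_{t+1}-z\|^2\le\|x_t-z\|^2-s'\,\Ex\Psi(x_t)+2s'^2\sigma^2.
\]
The average $a'$ of $x_0,\dots,x_{T'-1}$ thus satisfies
\[
\Ex\Psi(a')\le\frac{\|d_C(x_0)\|^2}{s'T'}+2s'\sigma^2.
\]
We construct anchors $a_0,\dots,a_k$ in turn. Stage $0$ starts from $x^\circ$, and stage $j\ge1$ starts from $a_{j-1}$. In stage $j$ we have $\|d_C(x_0)\|\le1000r_j$. For $j=0$ this holds because $D=1000r_0$. For $j\ge1$, the error bound and Jensen's inequality give $\|d_C(a_{j-1})\|\le r_{j-1}\le\sqrt2r_j$. The choice
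\[
s'=\min\Big\{\frac1{4L},\frac{\gamma_jr_j}{4\sigma^2}\Big\},\qquad T'=\Big\lceil\frac{2\cdot10^6r_j}{s'\gamma_j}\Big\rceil
\]
yields $\Ex\Psi(a_j)\le\gamma_jr_j$. Since $1\le Lr_j/\gamma_j\le LD^2/\Theta_j$, stage $j$ uses at most $K(\sigma^2/\gamma_j^2+LD^2/\Theta_j)$ samples. By \eqref{eq:geom}, these bounds grow geometrically in $j$, and summing them proves the claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACDFSW} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.

\bibitem{AC} H.~Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations} 248, 2010.

\bibitem{ACP} H.~Attouch, M.-O. Czarnecki and J.~Peypouquet. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. \emph{SIAM J. Optim.} 21, 2011.

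\bibitem{ALM} D.~Azagra, E.~Le Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.

\bibitem{BM} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.

\bibitem{Ber} D.~P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Math. Program.} 129, 2011.

\bibitem{Cao} J.~Cao, R.~Jiang, N.~Abolfazli, E.~Yazdandoost Hamedani and A.~Mokhtari. Projection-free methods for stochastic simple bilevel optimization with convex lower-level problem. \emph{NeurIPS}, 2023. arXiv:2308.07536.

\bibitem{CSJW} P.~Chen, X.~Shi, R.~Jiang and J.~Wang. Penalty-based methods for simple bilevel optimization under H\"olderian error bounds. \emph{NeurIPS}, 2024.

\bibitem{CS} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1994.

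\bibitem{GWY} Z.~Gu, Q.~Wu and J.~Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

\bibitem{Har} J.~A. Hartigan. Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1969.

\bibitem{JYE} A.~Jalilzadeh, F.~Yousefian and M.~Ebrahimi. Stochastic approximation for estimating the price of stability in stochastic Nash games. \emph{ACM Trans. Model. Comput. Simul.} 34, 2024.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.

\bibitem{JN} A.~Juditsky and Yu.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems} 4, 2014.

\bibitem{Luke} D.~R. Luke, J.-C. Schnebel, M.~Staudigl, J.~Peypouquet and S.~Qu. Asymptotic behaviour of coupled random dynamical systems with multiscale aspects. arXiv:2601.15411, 2026.

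\bibitem{McC} P.~J. McCarthy. Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.} 37, 1969.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{PY} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

\bibitem{SS} S.~Sabach and S.~Shtern. A first order method for solving convex bilevel optimization problems. \emph{SIAM J. Optim.} 27, 2017.

\bibitem{ZCXZ} H.~Zhang, L.~Chen, J.~Xu and J.~Zhang. Functionally constrained algorithm solves convex simple bilevel problems. \emph{NeurIPS}, 2024. arXiv:2409.06530.

\end{thebibliography}
\end{document}
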